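\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{swf}{Function}

\newcommand{\R}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\ev}{\mathbb E}

\title{A Short Proof of the Characterization of\\ Belief-Averaging and Relative Utilitarianism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brandl (2021) characterized the social welfare function that averages the beliefs of subjective expected utility maximizers and adds their normalized utility functions. We give a short proof whose only non-elementary tool is Lyapunov's convexity theorem. Like the original, it requires at least three agents and four measurably distinguishable outcomes, and it exempts profiles in which all utility functions are equal or opposed. It does not use one of the six original axioms, no belief imposition, which answers a question of Brandl. Two other axioms are too strong as originally worded. We use weaker versions, which the characterized function satisfies.
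\end{abstract}

\citet{Har55} proved that an expected utility maximizing society that respects unanimity among its expected utility maximizing members must combine their utility functions linearly. \citet{GSS04} found the counterpart in the framework of \citet{Sav54}, where a restricted Pareto condition forces both beliefs and utility functions to be combined linearly. Neither result determines the weights. \citet{DM99} determined them for decisions under risk, using axioms that compare different profiles, and \citet{Bra21} did so for decisions under uncertainty.

Brandl's axioms are restricted monotonicity, independence of redundant acts, faithfulness, no belief imposition, continuity, and anonymity. With at least three agents and four outcomes, they imply that society averages the beliefs and adds the utility functions, each scaled to the unit interval, unless all utility functions are equal or opposed. His proof, the only one we know of, first constructs weights that depend on an agent's own preferences. It then shows that these weights are continuous and positive, and finally that they are constant and equal. The present paper proves the theorem without constructing weight functions and without assuming no belief imposition.

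\paragraph{Idea of the proof}
Take two agents, one certain of an event and the other certain of its complement. An act can serve the first agent on the event and the second off it. If both have best and worst outcomes, the attainable pairs of expected utilities therefore fill the unit square, whatever the remaining utilities are. This makes independence of redundant acts easy to apply. When the agents share a best outcome, it lets us exchange their preferences without changing their weights, and anonymity makes the weights equal.

Any two agents can, after a small perturbation, each be paired in this way with the same third agent. Restricted monotonicity then places the belief of the three-agent society on two medians of a triangle, and hence at its centroid. The same holds for utility functions. Removing the third agent gives equal weights for the original two, and induction handles larger societies. Table~\ref{tab:compare} compares the two proofs.

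\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{Bra21} & This paper\\
\midrule
Weights & functions of preferences, with signs & two numbers for a pair of agents\\
Positive belief weights & continuity, no belief imposition & no argument needed\\
Redundant acts & profiles tailored to each step & one lemma on singular beliefs\\
External results & \citet{GSS04}, Lyapunov & Lyapunov\\
Lemmas & twelve & four\\
\bottomrule
\end{tabular}
\caption{The two proofs. The original also yields two results without anonymity, which ours does not.}
\label{tab:compare}
\end{table}

\paragraph{Discussion of the axioms}
The original wording of continuity and that of restricted monotonicity both demand too much when complete indifference occurs. Each makes the system inconsistent (Remark~\ref{rem:wording}). We do not exploit this. We weaken both axioms and verify that belief-averaging and relative utilitarianism satisfies the resulting system. Our theorem thus implies the original one and is not vacuous.

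Sections~\ref{sec:model} and~\ref{sec:axioms} contain the definitions, and Section~\ref{sec:results} states the results. Section~\ref{sec:independence} examines the hypotheses, and Section~\ref{sec:literature} identifies the ideas taken from earlier work. The appendix contains the complete proof.

\section{Preferences and Social Welfare Functions}\label{sec:model}

We work in the model of \citet{Bra21}. There are a measurable space $(\Omega,\E)$ of \textbf{states} and a measurable space $O$ of \textbf{outcomes}. The set $\A$ of \textbf{acts} consists of the measurable maps $\Omega\to O$. The act $xEy$ equals $x$ on the event $E$ and $y$ on its complement $E^c$. \textbf{Beliefs} are the countably additive, non-atomic probability measures on $\E$, and $f_*\pi$ is the distribution of the act $f$ under the belief $\pi$.

Two outcomes are \textbf{distinguishable} if some measurable set contains exactly one of them. Throughout, there are at least four pairwise distinguishable outcomes.\footnote{If singletons are measurable, this is Brandl's assumption $|O|\ge4$. He uses it to obtain three linearly independent utility functions, which is equivalent to our formulation.} Any smaller set of pairwise distinguishable outcomes can then be extended to four, and $O$ can be partitioned into four measurable \textbf{cells}, one containing each.

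\textbf{Utility functions} are the bounded measurable maps $O\to\mathbb R$. \emph{Linear relations among them are always understood modulo constants}, so they form a vector space of dimension at least 3. Let $\U$ be the set of those with infimum 0 and supremum 1. Two members of $\U$ are linearly dependent exactly when they are equal or add up to 1. An outcome is \textbf{best} for $u\in\U$ if its utility is 1, and \textbf{worst} if its utility is 0.

A belief $\pi$ and a utility function $u$ \textbf{represent} the relation that ranks acts $f$ by $\int u\circ f\,d\pi$. Let $\bar\R$ be the set of these relations. Constant utility functions give \textbf{complete indifference}, and $\R$ is the set of the other relations. Each $a\in\R$ has a unique representation $(\pi_a,u_a)$ with $u_a\in\U$. We put $\ev_a(f)=\int u_a\circ f\,d\pi_a$.

The set $I$ of \textbf{agents} is finite, with $|I|\ge3$. In a \textbf{profile} $P=(\succcurlyeq_i)_{i\in I}\in\bar\R^I$, agent $i$ is \textbf{concerned} if ${\succcurlyeq_i}\in\R$, and then has the representation $(\pi_i,u_i)$. We write $I_P$ for the set of concerned agents and identify $\R^J$ with the set of profiles with $I_P=J$. Making $i$ completely indifferent turns $P$ into $P_{\sim i}$. For $J\subset I_P$, let
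\[
\pi_J=\sum_{i\in J}\pi_i\qquad\text{and}\qquad u_J=\sum_{i\in J}u_i .
\]
We call $P$ a \textbf{common utility profile} if $I_P=I$ and there is $u\in\U$ with $u_i\in\{u,1-u\}$ for all $i$.

A \textbf{social welfare function} (SWF) is a map $\Phi\colon\bar\R^I\to\bar\R$. \textbf{Belief-averaging and relative utilitarianism} is the SWF $B$ for which $B(P)$ is represented by $\pi_{I_P}/|I_P|$ and $u_{I_P}$, and is complete indifference if $I_P=\emptyset$.

\section{Axioms for Social Welfare Functions}\label{sec:axioms}

\textbf{Restricted monotonicity} concerns a profile $P$ and an agent $i\in I_P$. With ${\succcurlyeq}=\Phi(P)$, ${\succcurlyeq_{\sim i}}=\Phi(P_{\sim i})$, and $\pi_{\sim i}$ the belief of $\succcurlyeq_{\sim i}$, it requires for all acts $f,g$ that
\begin{equation}\label{eq:rm}
f\sim_{\sim i}g,\quad f\succcurlyeq_i g,\quad f_*\pi_{\sim i}=f_*\pi_i,\quad g_*\pi_{\sim i}=g_*\pi_i
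\quad\Longrightarrow\quad f\succcurlyeq g,
\end{equation}
with $f\succ g$ if also $f\succ_i g$. When $\succcurlyeq_{\sim i}$ is complete indifference, it does not determine $\pi_{\sim i}$. We then impose the condition for every belief $\pi_{\sim i}$ if $I_P=\{i\}$, and for at least one belief otherwise. Brandl imposes it for every belief in both cases.

For a sub-sigma-algebra $\E'\subset\E$ and $O'\subset O$, let $\A(\E',O')$ be the set of $\E'$-measurable acts with values in $O'$. This set is \textbf{co-redundant} for $P$ if (i) for each $f\in\A$ it contains an act $g$ with $f\sim_i g$ for all $i$, and (ii) the concerned agents' beliefs are non-atomic on $\E'$. \textbf{Independence of redundant acts} says that if such a set is co-redundant for both $P$ and $P'$, and each agent ranks it in the same way in both, then $\Phi(P)$ and $\Phi(P')$ rank it in the same way.

\textbf{Faithfulness} says that $\Phi(P)$ is complete indifference when $I_P=\emptyset$. \textbf{Anonymity} says that $\Phi$ is invariant under permutations of the agents. It allows us to write $\Phi(a,b)$ or $\Phi(a,b,c)$, listing only the concerned agents' preferences.

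Give $\R$ the metric $d(a,b)=\sup_f|\ev_a(f)-\ev_b(f)|$. The open subsets of $\bar\R$ are those of $\R$, together with $\bar\R$. \textbf{Continuity} requires the restriction of $\Phi$ to each $\R^J$ to be continuous. In other words, if $P^n\to P$ in $\R^J$ and $\Phi(P)\in\R$, then $\Phi(P^n)$ eventually lies in $\R$ and converges to $\Phi(P)$. Brandl requires continuity on all of $\bar\R^I$.

We refer to these conditions as \emph{the five axioms}.

\section{Characterization of Belief-Averaging and Relative Utilitarianism}\label{sec:results}

The first step treats two concerned agents with mutually singular beliefs. It is the only place where independence of redundant acts is used.

\begin{proposition}\label{prop:singular}
Let $\Phi$ satisfy restricted monotonicity, independence of redundant acts, faithfulness, and anonymity. Let $a,b\in\R$ have mutually singular beliefs. Suppose that $u_a$ and $u_b$ are different, share a best outcome, and each have a worst outcome. Then $\Phi(a,b)=B(a,b)$.
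\end{proposition}

An auxiliary third agent carries this conclusion to generic pairs, and induction carries it to generic profiles.

\begin{proposition}\label{prop:generic}
Let $\Phi$ satisfy the five axioms. For each non-empty $J\subset I$, $\Phi$ equals $B$ on an open and dense subset of $\R^J$.
\end{proposition}

It remains to pass to the limit, with some care when society is completely indifferent.

\begin{theorem}\label{thm:main}
Suppose there are at least three agents and four pairwise distinguishable outcomes. If $\Phi$ satisfies restricted monotonicity, independence of redundant acts, faithfulness, continuity, and anonymity, then $\Phi(P)=B(P)$ for every $P$ that is not a common utility profile. At a common utility profile, $\Phi(P)$ is either $B(P)$ or complete indifference. Conversely, $B$ satisfies the five axioms.
\end{theorem}

Each of the five axioms follows from its namesake in \citet{Bra21}, so Theorem~\ref{thm:main} contains Theorem~1 of that paper.

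\begin{remark}[The original wording of two axioms]\label{rem:wording}
Faithfulness and restricted monotonicity give $\Phi(a)=a$. In $\bar\R^I$, every neighborhood of the profile $(a)$ contains every profile $(a,b)$. Continuity on $\bar\R^I$ would thus force $\Phi(a,b)=a$, and likewise $\Phi(a,b)=b$.

Next, suppose the five axioms hold and \eqref{eq:rm} is imposed for every belief whenever $\Phi(P_{\sim i})$ is complete indifference. Take $u_b=1-u_a$, $u_c\notin\{u_a,u_b\}$, and $\pi_a=\pi_b\ne\pi_c$. By Theorem~\ref{thm:main}, $\Phi(a,b)$ is complete indifference, so choosing the belief $\pi_c$ in \eqref{eq:rm} gives $\Phi(a,b,c)=c$. But the theorem also says that $\Phi(a,b,c)$ has the belief $(2\pi_a+\pi_c)/3$. Hence both axioms have to be weakened.
\end{remark}

\section{Necessity of the Assumptions}\label{sec:independence}

The sixth original axiom, no belief imposition, applies when $\succcurlyeq_i$, $\Phi(P_{\sim i})$, and $\Phi(P)$ all lie in $\R$. It says that the belief of $\Phi(P)$ can equal $\pi_i$ only if the belief of $\Phi(P_{\sim i})$ does. \citet[Section~4]{Bra21} asks whether his theorem needs it. It does not: $B$ has this property, so by Theorem~\ref{thm:main} the five axioms imply it.

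Two examples, which play no role in the proof, show that the theorem needs both an exception for common utility profiles and a fourth outcome. The first is a variant of the example in Brandl's Remark~1. The case of three outcomes is left open in his paper.

\begin{swf}[Indifference under unanimity]
Let $\Phi(P)$ be complete indifference if all agents in $I$ have the same preferences, and $B(P)$ otherwise. At a unanimous profile, $f\sim_{\sim i}g$ implies $f\sim_i g$, so restricted monotonicity holds. If two profiles agree on a set that is co-redundant for both and one is unanimous, then so is the other. This gives independence of redundant acts. Continuity holds because the unanimous profiles are closed in $\R^I$. Faithfulness and anonymity are clear.
\end{swf}

\begin{swf}[Three outcomes]
Let $O$ consist of three distinguishable outcomes. Choose an increasing homeomorphism $\tau$ of $[0,1]$ with $\tau(1-s)=1-\tau(s)$ and $\tau(\frac14)\ne\frac14$. Define $\Phi$ by replacing each $u_i$ with $\tau\circ u_i$, applying $B$, and composing the normalized social utility function with $\tau^{-1}$. The utility functions $(1,0,\frac12)$ and $(1,0,0)$ yield $(1,0,\tau^{-1}(\frac14))$, so $\Phi\ne B$ at a non-common utility profile.

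Faithfulness, anonymity, and continuity are inherited from $B$. Let $u$ and $u_{\sim i}$ be the social utility functions at $P$ and $P_{\sim i}$. Since beliefs are averaged, restricted monotonicity holds provided that $u=u_i$ when $u_{\sim i}=0$, and that otherwise $u$ and $u_i$ lie both on the line $\mathbb Ru_{\sim i}$ or both strictly on the same side of it. This is true for $B$. It remains true for $\Phi$ because composition with $\tau$ is a homeomorphism of the hexagon $\U$ that preserves antipodal pairs. Finally, the ranking of a co-redundant set $\A(\E',O')$ determines each $\pi_i$ on $\E'$ and each $u_i$ on $O'$ (see the end of the appendix). This gives independence of redundant acts if $O'=O$. If $|O'|=2$, the concerned agents' utilities on $O'$ are 0 and 1, and $\Phi$ ranks $\A(\E',O')$ as $B$ does. The case $|O'|=1$ is trivial.
\end{swf}

\section{Related Literature}\label{sec:literature}

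Several ingredients of the proof are known. Lemma~\ref{lem:lyapunov} collects standard consequences of Lyapunov's theorem, and Brandl uses the same repeated halving. Lemma~\ref{lem:linear} is the two-agent case of the theorem of \citet{GSS04}, applied as Brandl applies it; we include a proof. Lemma~\ref{lem:median} locates an aggregate by intersecting two lines. This argument appears in Brandl's proof and is familiar from work on the extended Pareto rule \citep{Dhi98,BS08} and on averaging rules \citep{BGSS05,BO21}. Our treatment of a completely indifferent society by adding an agent follows the proof of Brandl's Proposition~2.

Independence of redundant acts descends from an axiom of \citet{DM99}. Stronger axioms allow one to discard alternatives that lie within each agent's range of utilities, considered agent by agent. \citet{Spr19} uses such an axiom under uncertainty, and \citet{PS26} use one under risk. The latter obtain equal weights from anonymity by passing to a symmetric profile with the help of spare alternatives, assuming at least $2|I|+4$ alternatives. Proposition~\ref{prop:singular} is an argument of this kind. What we add is that the weaker axiom suffices for it when beliefs are mutually singular, that four outcomes are enough, and that these special pairs determine the weights at all other profiles.

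\section{Discussion}

\paragraph{The role of anonymity}
The proof is short because it uses anonymity at the start. For the same reason, it does not recover Brandl's Propositions~1 and~2, which describe SWFs that need not be anonymous.

\paragraph{Two agents}
The auxiliary agent in Proposition~\ref{prop:generic} requires $|I|\ge3$. Like the original paper, we do not settle the case $|I|=2$.

\appendix
\section*{APPENDIX: Proofs}

The theorem of \citet{Lya40} states that if $\mu_1,\dots,\mu_m$ are finite, countably additive, non-atomic measures on a sigma-algebra, then the range of $(\mu_1,\dots,\mu_m)$ is convex. In particular, for each event $G$ and each $s\in[0,1]$, some event $F\subset G$ has $\mu_k(F)=s\mu_k(G)$ for all $k$.

\begin{lemma}\label{lem:lyapunov}
Let $\mu_1,\dots,\mu_m$ be beliefs.
\begin{enumerate}
\item[(a)] For each measurable $h\colon\Omega\to[0,1]$ with finite range, some event $F$ has $\mu_k(F)=\int h\,d\mu_k$ for all $k$.
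\item[(b)] Some measurable $X\colon\Omega\to[0,1]$ is uniformly distributed under every $\mu_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the fraction $s$ of each level set $\{h=s\}$. For (b), halve $\Omega$ with respect to all $\mu_k$, halve both halves, and so on. Recording the half at each stage gives digits $X_n\in\{0,1\}$ that are independent and fair under every $\mu_k$. Put $X=\sum_{n\ge1}2^{-n}X_n$.
\end{proof}

By (b), each finitely supported lottery on $O$ is the distribution, under all $\mu_k$, of an act that is a step function of $X$.

\section{Implications of Restricted Monotonicity}

In this section, $\Phi$ satisfies restricted monotonicity.

\begin{lemma}\label{lem:linear}
Let $i\in I_P$. Let $(\pi,u)$ represent $\Phi(P)$, and let $(\pi_{\sim i},u_{\sim i})$ represent $\Phi(P_{\sim i})$, with $\pi_{\sim i}$ as in \eqref{eq:rm}.
\begin{enumerate}
\item[(a)] $u=\alpha u_{\sim i}+\beta u_i$ for some $\alpha,\beta\in\mathbb R$, and $\beta>0$ if $u_i\notin\mathbb Ru_{\sim i}$.
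\item[(b)] If $u\ne0$, then $\pi$ is a linear combination of $\pi_{\sim i}$ and $\pi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that a linear functional that vanishes on the common kernel of two others is a linear combination of them.

(a) Regard utility functions as linear functionals on the finitely supported signed measures on $O$ of total mass 0. Each such measure $\delta$ is a positive multiple of a difference of two lotteries. Realize these lotteries by acts under $\pi$, $\pi_{\sim i}$, and $\pi_i$ simultaneously. If $u_{\sim i}(\delta)=0$, then \eqref{eq:rm} shows that $u(\delta)$ and $u_i(\delta)$ are both positive, both zero, or both negative. The zero case gives $u=\alpha u_{\sim i}+\beta u_i$. If $u_i\notin\mathbb Ru_{\sim i}$, some $\delta$ has $u_{\sim i}(\delta)=0<u_i(\delta)$, so $\beta>0$.

(b) Let $h$ be a measurable function with finite range and $\int h\,d\pi_{\sim i}=\int h\,d\pi_i=0$. We must show that $\int h\,d\pi=0$, and may assume $|h|\le\frac12$. Lemma~\ref{lem:lyapunov}(a), applied to $\frac12+h$, gives an event $F$ with $\pi_{\sim i}(F)=\pi_i(F)=\frac12$ and $\pi(F)=\frac12+\int h\,d\pi$. Choose outcomes with $u(x)\ne u(y)$. By \eqref{eq:rm}, $\Phi(P)$ is indifferent between $xFy$ and $yFx$. Hence $\pi(F)=\frac12$.
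\end{proof}

\begin{lemma}\label{lem:median}
Let $i,j\in I_P$ be distinct and $K=I_P\setminus\{i,j\}$. Suppose that $(u_i,u_j,u_K)$ and $(\pi_i,\pi_j,\pi_K)$ are linearly independent triples. If $\Phi=B$ at $P_{\sim i}$ and at $P_{\sim j}$, then $\Phi(P)=B(P)$.
\end{lemma}

\begin{proof}
Let $(\pi,u)$ represent $\Phi(P)$. By Lemma~\ref{lem:linear}(a),
\[
u=\alpha(u_K+u_j)+\beta u_i=\alpha'(u_K+u_i)+\beta'u_j
\]
with $\beta>0$. Comparing coefficients gives $\alpha=\alpha'=\beta$, so $u=\beta u_{I_P}\ne0$. Neither $\Phi(P_{\sim i})$ nor $\Phi(P_{\sim j})$ is complete indifference, so their beliefs are multiples of $\pi_K+\pi_j$ and $\pi_K+\pi_i$. By Lemma~\ref{lem:linear}(b) and the same comparison, $\pi$ is a multiple of $\pi_{I_P}$.
\end{proof}

\section{Implications of Independence of Redundant Acts}

In this section, $\Phi$ satisfies the four axioms of Proposition~\ref{prop:singular}. Faithfulness and \eqref{eq:rm} with $\pi_{\sim i}=\pi_i$ give $\Phi(a)=a$ for all $a\in\R$.

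Call a pair $(a,b)\in\R^2$ \textbf{independent} if $u_a,u_b$ are linearly independent and $\pi_a\ne\pi_b$. For such a pair, Lemma~\ref{lem:linear}, applied to each of the two agents, shows that $\Phi(a,b)$ is represented by
\[
v\pi_a+(1-v)\pi_b\qquad\text{and}\qquad wu_a+(1-w)u_b
\]
for unique $v\in\mathbb R$ and $w\in(0,1)$. Put $\theta(a,b)=(v,w)$. Anonymity gives
\begin{equation}\label{eq:swap}
\theta(a,b)+\theta(b,a)=(1,1).
\end{equation}

An event $E$ \textbf{separates} $(a,b)$ if $\pi_a(E)=1$ and $\pi_b(E)=0$. The \textbf{utility map} of the pair is $(u_a,u_b)\colon O\to[0,1]^2$. A \textbf{frame} is a set of three outcomes that contains a best and a worst outcome for each agent and whose image under the utility map does not lie on a line. A pair with a separating event and a frame is independent.

\begin{lemma}\label{lem:frame}
Suppose $(a,b)$ and $(a',b')$ are separated by the same event $E$ and their utility maps agree on a frame $T$. Then $\theta(a,b)=\theta(a',b')$.
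\end{lemma}

\begin{proof}
Let $X$ be uniform under all four beliefs, let $\E'$ be generated by $E$ and $X$, and put $\A'=\A(\E',T)$. The four beliefs are non-atomic on $\E'$ since $X$ is uniform. The vector $(1_E,X)$ has the same distribution under $\pi_a$ and $\pi_{a'}$, so these beliefs agree on $\E'$. So do $\pi_b$ and $\pi_{b'}$. Hence the two profiles agree on $\A'$.

Given any act $f$, define $g\in\A'$ as follows. On $E$, it yields a best outcome for $a$ if $X\le\ev_a(f)$, and a worst one otherwise. On $E^c$, it yields a best outcome for $b$ if $X\le\ev_b(f)$, and a worst one otherwise. Both agents are indifferent between $f$ and $g$. Thus $\A'$ is co-redundant for $(a,b)$, and likewise for $(a',b')$. It follows that $\Phi(a,b)$ and $\Phi(a',b')$ agree on $\A'$.

Write $\theta(a,b)=(v,w)$ and $\theta(a',b')=(v',w')$. Both social beliefs make $X$ uniform, so the two societies rank lotteries on $T$ alike. Their utility functions therefore agree on $T$ up to a positive affine transformation. As $T$ is a frame, $u_a$ and $u_b$ remain linearly independent on $T$. Hence $w=w'$, and both societies strictly prefer some $x\in T$ to some $y\in T$. The social probabilities of $E$ are $v$ and $v'$. For $F=\{X\le v\}$, the first society is indifferent between $xEy$ and $xFy$. Then so is the second, which means $v'=v$.
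\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:singular}]
Let $x$ be a common best outcome. We first find a frame $\{x,y,z\}$ with $u_a(z)\ne u_b(z)$. If there is a common worst outcome, call it $y$ and take any $z$ with $u_a(z)\ne u_b(z)$. Otherwise, let $y$ be worst for $a$ and $z$ worst for $b$. Their images are $(0,s)$ and $(r,0)$ with $r,s\in(0,1]$, and the line through these points misses $(1,1)$.

Let $p$ and $q$ be the images of $y$ and $z$, and let a bar denote the exchange of the two coordinates. Choose a fourth distinguishable outcome $t$ and a partition of $O$ into four cells containing $x,y,z,t$, respectively. Let $E$ separate $(a,b)$, choose $F\subset E$ with $\pi_a(F)=\frac12$, and put $\mu=\pi_a(\,\cdot\mid F)$ and $\mu'=\pi_a(\,\cdot\mid E\setminus F)$.

The table below lists six pairs. The first is $(a,b)$ and the last is $(b,a)$; their values at $t$ do not matter. The other four have utility maps that are constant on the cells.
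\[
\begin{array}{cccccccc}
\toprule
 & & \multicolumn{4}{c}{\text{utility map at}} & \multicolumn{2}{c}{\text{shared with the next row}}\\
 & \text{beliefs} & x & y & z & t & \text{event} & \text{frame}\\
\midrule
1 & (\pi_a,\pi_b) & (1,1) & p & q & \ast & E & \{x,y,z\}\\
2 & (\mu,\pi_b) & (1,1) & p & q & (0,0) & F & \{x,z,t\}\\
3 & (\mu,\mu') & (1,1) & (1,0) & q & (0,0) & F & \{x,y,t\}\\
4 & (\mu,\mu') & (1,1) & (1,0) & \bar q & (0,0) & F\cup E^c & \{x,z,t\}\\
5 & (\pi_b,\mu') & (1,1) & \bar p & \bar q & (0,0) & E^c & \{x,y,z\}\\
6 & (\pi_b,\pi_a) & (1,1) & \bar p & \bar q & \ast & & \\
\bottomrule
\end{array}
\]
The set $\{x,z,t\}$ is a frame in rows 2 to 5 because $q$ is off the diagonal. Lemma~\ref{lem:frame} applies to any two consecutive rows, with the event and frame shown. Hence $\theta(a,b)=\theta(b,a)$, and \eqref{eq:swap} gives $\theta(a,b)=(\frac12,\frac12)$.
\end{proof}

\section{Implications of Continuity}

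Now let $\Phi$ satisfy the five axioms. Convergence in $\R$ is equivalent to uniform convergence of both the belief and the utility function. Indeed,
\[
d(a,b)\le\sup_x|u_a(x)-u_b(x)|+\sup_E|\pi_a(E)-\pi_b(E)|.
\]
For the converse, use constant acts, and then the identity $\pi_a(E)=\frac{\ev_a(xEy)-u_a(y)}{u_a(x)-u_a(y)}$ for fixed $x,y$ with $u_a(x)\ne u_a(y)$. Since normalization is continuous at non-constant functions, $B$ satisfies continuity. Uniqueness of limits in $\R$ gives the following fact.
\begin{quote}
$(\ast)$\quad If $P^n\to P$ in $\R^J$, $\Phi(P^n)=B(P^n)$ for all $n$, and $\Phi(P),B(P)\in\R$, then $\Phi(P)=B(P)$.
\end{quote}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
\emph{Step 1: $\Phi(a,b)=B(a,b)$ for every independent pair.}
For small $\epsilon>0$, truncate both utility functions to $[\epsilon,1-\epsilon]$ and normalize them again. Choose an event $F$ with $\pi_a(F)=\pi_b(F)=\epsilon$, put $\pi_c=\pi_a(\,\cdot\mid F)$, and then condition $\pi_a$ and $\pi_b$ on $F^c$. The resulting pairs are independent for small $\epsilon$ and converge to $(a,b)$ as $\epsilon\to0$. By $(\ast)$, we may therefore assume that $a$ and $b$ have best and worst outcomes and that a belief $\pi_c$ is singular to both $\pi_a$ and $\pi_b$. The three beliefs are then linearly independent.

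Let $x$ and $x'$ be best outcomes for $a$ and $b$, with $x=x'$ if possible. Take a partition into four cells, and consider the cells $Z$ that contain neither $x$ nor $x'$. Their indicators $1_Z$ are linearly independent, and one of them lies outside the span of $u_a$ and $u_b$. This is clear if $x=x'$, as there are three such cells. Otherwise there are two, and their indicators cannot span a plane containing $u_a$, because $u_a(x)\ne u_a(x')$. For this $Z$, put $u_c=1-1_Z$, and let $(\pi_c,u_c)$ represent $c$.

Proposition~\ref{prop:singular} applies to $(a,c)$ and to $(b,c)$. Lemma~\ref{lem:median} then gives $\Phi(a,b,c)=B(a,b,c)$. Write $\theta(a,b)=(v,w)$ and apply Lemma~\ref{lem:linear} to the third agent:
\begin{align*}
u_a+u_b+u_c&\in\operatorname{span}\{wu_a+(1-w)u_b,\ u_c\},\\
\pi_a+\pi_b+\pi_c&\in\operatorname{span}\{v\pi_a+(1-v)\pi_b,\ \pi_c\}.
\end{align*}
Linear independence yields $v=w=\frac12$.

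\emph{Step 2: induction on $|J|$.}
An arbitrarily small change moves a member of $\U$ out of any given subspace of dimension at most 2: add a small multiple of a function outside the subspace and normalize. The same holds for a belief, by mixing it with a belief outside the subspace. One exists because conditioning on three disjoint non-null events gives three linearly independent beliefs. Moreover, linear independence is an open condition. So the independent pairs are open and dense, and Step~1 settles $|J|=2$. The case $|J|=1$ is $\Phi(a)=a$.

For $|J|\ge3$, fix distinct $i,j\in J$ and put $K=J\setminus\{i,j\}$. The two triples in Lemma~\ref{lem:median} are linearly independent on an open and dense subset of $\R^J$. For density, perturb one member of $K$ so that $u_K\ne0$, then perturb $i$, and then $j$. By induction, each of the equalities $\Phi(P_{\sim i})=B(P_{\sim i})$ and $\Phi(P_{\sim j})=B(P_{\sim j})$ also holds on an open and dense set of $P\in\R^J$. Lemma~\ref{lem:median} gives $\Phi=B$ on the intersection of these three sets.
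\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: if $\Phi(P)\in\R$, then $\Phi(P)=B(P)$.}
By faithfulness, there is some $i\in I_P$. If $u_{I_P}\ne0$, the claim follows from Proposition~\ref{prop:generic} and $(\ast)$. We show that $u_{I_P}=0$ is impossible.

Suppose $u_{I_P}=0$, and partition $O$ into four cells. The function $u_i$ has supremum 1 on some cell and infimum 0 on some cell. Let $Z$ be one of the at least two remaining cells. Changing $u_i$ only on $Z$, within $[0,1]$, gives functions $u_i'\in\U\setminus\{u_i\}$ arbitrarily close to $u_i$. In the resulting profile $P'$, the sum of the utility functions is $u_i'-u_i\ne0$, which vanishes outside $Z$. For $u_i'$ close to $u_i$, continuity gives $\Phi(P')\in\R$, so $\Phi(P')=B(P')$ by the case already settled. Letting $u_i'\to u_i$ shows that the utility function of $\Phi(P)$ is constant outside $Z$. As this holds for two of the four cells, that function is constant, contrary to $\Phi(P)\in\R$.

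\emph{Step 2: if $I_P\ne I$, then $\Phi(P)=B(P)$.}
Otherwise, by Step~1, $\Phi(P)$ is complete indifference and $u_{I_P}\ne0$. Give an unconcerned agent $i$ preferences with $u_i\notin\mathbb Ru_{I_P}$. By Lemma~\ref{lem:linear}(a), the new social utility function is a positive multiple of $u_i$. By Step~1, it is then also a positive multiple of $u_{I_P}+u_i$. This is a contradiction.

\emph{Step 3: the remaining profiles.}
Suppose $\Phi(P)\ne B(P)$. By Steps~1 and~2, $\Phi(P)$ is complete indifference, $I_P=I$, and $u_I\ne0$. For each $i$, Step~2 shows that $\Phi(P_{\sim i})$ has the utility function $u_I-u_i$. Lemma~\ref{lem:linear}(a) with $u=0$ forces $u_i\in\mathbb R(u_I-u_i)$. Since $u_i\ne0$, this gives $u_I\in\mathbb Ru_i$. All $u_i$ are thus multiples of $u_I$, so $P$ is a common utility profile. This proves the first two assertions.

\emph{The converse.}
Clearly $B$ is faithful and anonymous, and its continuity was noted above. Restricted monotonicity is immediate if $I_P=\{i\}$. Otherwise, let $\pi_{\sim i}$ be the average belief of the other concerned agents. The belief of $B(P)$ is a mixture of $\pi_{\sim i}$ and $\pi_i$, so each act in \eqref{eq:rm} has the same distribution under all three beliefs. The difference between $f$ and $g$ in expected $u_{I_P}$ is therefore agent $i$'s difference in expected utility.

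Finally, let $\A(\E',O')$ be co-redundant for $P$. By (i), every concerned agent's utility function has infimum 0 and supremum 1 on $O'$. By (ii) and the uniqueness of representations with non-atomic beliefs, the agents' rankings of $\A(\E',O')$ determine $I_P$, each $\pi_i$ on $\E'$, and each $u_i$ on $O'$. They therefore determine how $B(P)$ ranks $\A(\E',O')$, which is independence of redundant acts.
\end{proof}

\end{document}
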